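# The Optimal Error of Pufferfish-Private Counts under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Pufferfish privacy accounts for public information through the priors an adversary may hold after seeing it. The Wasserstein exponential mechanism of Seeman, Reimherr and Slavković meets this definition by calibrating noise to a worst-case transport distance. We determine how far it is from optimal when the priors are all $k$-wise independent laws of binary records. For $d$ counts over disjoint groups of $n$ records, we find the minimax $L^r$ error of pure $\epsilon$-Pufferfish release for all $3\le k\le n$ and $\epsilon\le1$, up to constants depending only on $d$ and $r$. For one count and fixed $\epsilon$, the root mean squared error has order $n^{2/3}$ if $k\in\{3,4\}$ and $\sqrt{n/k}$ if $k\ge5$. The Wasserstein mechanisms have error of order at least $n$ whenever $k\le n/2$. If $\epsilon\to0$, $\log(1/\epsilon)=o(k)$ and $k=o(n\epsilon^2)$, we also find the exact constant: the minimax mean squared error of one count is $(\pi^2/8+o(1))\,n/k$, and for fixed $d$ the constant is given by a Bessel zero. The lower bounds hold for every mechanism. They are attained by additive noise that is band-limited and heavy-tailed.

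## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) compares databases that differ in one record. Its Pufferfish interpretation supposes that the adversary regards the records as independent (Kifer and Machanavajjhala, 2014). Public information can undo that independence. Seeman, Reimherr and Slavković (2022), henceforth SRS, address this with $\epsilon$-TP: once the public value $Z=z$ is known, a release must satisfy Pufferfish privacy for a class $\Theta_z$ of conditional laws. Their general mechanism is calibrated to an $\infty$-Wasserstein sensitivity $\Delta_z$.

A curator can seldom describe the whole conditional law, but may be able to vouch for a few records at a time. The illustration in Section 4.4 of SRS is of this kind, since it bounds only pairwise conditional probabilities. This suggests a basic question. Suppose the public information leaves every $k$ records independent, and nothing is known about larger groups. How accurately can counts be released?

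### 1.1 Contributions

We study binary records, a fixed number $d$ of counts, and $\epsilon\le1$. 1) For one count, we show that the Wasserstein exponential mechanism has error $\Omega(n)$ when $k\le n/2$, and that every valid calibration of Laplace noise has error $\Omega(n/(k\log(en/k)))$ (Proposition 3). 2) We find the minimax error over all mechanisms, up to constants, for $3\le k\le n$ (Theorem 4). 3) We find the exact constant for squared error when $\epsilon\to0$, $\log(1/\epsilon)=o(k)$ and $k=o(n\epsilon^2)$ (Theorem 5). 4) We deduce that the composition lemmas of SRS fail for these priors when $k\ge5$ is fixed and $n$ is large (Corollary 9). 5) We find the minimax rate in the pairwise example of SRS, for large $n$ and ordered parameters bounded away from 0 and 1 (Theorem 10).

**Broader Impacts:** A large Wasserstein sensitivity need not rule out an accurate release. The accuracy has a price, however: the noise has polynomial tails, and the counts must be planned together.

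### 1.2 Related literature

The Wasserstein mechanism is due to Song et al. (2017), and SRS extend it to general losses. Ding (2022) and Yang et al. (2026) refine the calibration of Laplace noise. Bai et al. (2026) translate DP guarantees into composable Pufferfish guarantees. Proposition 3(b) limits every Laplace calibration, and hence every translation that certifies all mechanisms with a given DP parameter. Pierquin et al. (2024) reduce noise by relaxing to Rényi divergence, whereas we keep the pure guarantee. That Pufferfish need not compose is known (Kifer and Machanavajjhala, 2014; Bai et al., 2026). We know of no published minimax rate for counts under $k$-wise independent priors.

The closest technical work is in pseudorandomness. Boppana et al. (2019) construct $k$-wise uniform laws whose weight is confined to a progression with spacing of order $\sqrt{n/k}$. This explains the scale in our results. Derksen et al. (2024a,b) show that bounded uniformity plus bit-flip noise fools symmetric tests, and that the moment tail bounds are tight; see also Benjamini et al. (2012). Those fooling results bound additive error. Pure privacy requires multiplicative error on every output event, and this is what produces the dependence on $d$ and $r$.

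We borrow several tools. These are sandwiching polynomials (Bazzi, 2009), smoothing by band-limited kernels (Diakonikolas et al., 2010), polynomial-tailed noise for pure privacy (Nissim et al., 2007), and the weighted maximum principle of Mhaskar and Saff (1985). Our two characteristic function estimates adapt classical weighted approximation and serve only as tools. The constant in Theorem 5 comes from an extremal problem solved by Ehm et al. (2004). Its one-dimensional case also underlies the $\pi$-corrected Heisenberg limit (Górecki et al., 2020).

## 2 Privacy guarantees for counts under limited independence

Complete proofs are in the appendices. The database consists of $d$ counties with $n$ binary records each, and $S(x)\in\{0,\dots,n\}^d$ is the vector of county counts. A mechanism releases $Y\in\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. We fix a real $r\ge1$ and assume $0<\epsilon\le1$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $d$ and $r$.

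**Definition 1 ($\epsilon$-TP for counts).** A mechanism is $(\epsilon,\Theta)$-*private* if
$$\mathbb P_\theta(Y\in B\mid X_i=j)\le e^\epsilon\,\mathbb P_\theta(Y\in B\mid X_i=1-j)$$
for all $\theta\in\Theta$, all records $i$ with $0<\mathbb P_\theta(X_i=1)<1$, both $j\in\{0,1\}$, and all Borel sets $B$.

This is $\epsilon$-TP at a realization with $\Theta_z=\Theta$, using the secret pairs from the count example of SRS.

**Definition 2 (Minimax error).** The *error* of a mechanism is $\max_x(\mathbb E[|Y-S(x)|^r\mid X=x])^{1/r}$. Its infimum over $(\epsilon,\Theta)$-private mechanisms is $R_r(\Theta,\epsilon)$.

Let $\Theta_k$ be the class of laws under which every $k$ records are independent, with arbitrary marginals. It contains all product laws, so $(\epsilon,\Theta_k)$-privacy implies $\epsilon$-DP.

### 2.1 Motivation: the cost of existing mechanisms

Recall that $\Delta_z$ is the largest $\infty$-Wasserstein distance between the laws of the database given $X_i=0$ and given $X_i=1$. The Wasserstein exponential mechanism samples from a density proportional to $\exp(-\epsilon L_x(y)/(2\sigma(\Delta_z)))$. Here $\sigma(\Delta_z)$ is the largest change in the loss $L$ between databases at distance at most $\Delta_z$. We use the Hamming metric.

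**Proposition 3 (Existing mechanisms).** *Let $d=1$, $3\le k\le n$ and $\Theta_z=\Theta_k$.*

*(a) We have $\Delta_z\ge n-k$, and the same holds for the Wasserstein sensitivity of the count. If $k\le n/2$, the Wasserstein exponential mechanism has error at least $cn$ for every loss and base measure.*

*(b) If adding Laplace noise of scale $\tau$ to $S$ is $(\epsilon,\Theta_k)$-private, then $\tau\ge cn/(k\log(en/k))$.*

### 2.2 The optimal error

Put
$$m=2\lfloor (k-1)/2\rfloor,\qquad q=d+r.$$
Define $\Psi_{m,q}(\lambda)=1$ for $\lambda\ge1$. For $0<\lambda<1$, define
$$\Psi_{m,q}(\lambda)=\begin{cases}\lambda^{1/m},&m>q,\\ (\lambda\log(e/\lambda))^{1/m},&m=q,\\ \lambda^{1/q},&m<q.\end{cases}$$

**Theorem 4 (Minimax rate).** *For all $3\le k\le n$ and $0<\epsilon\le1$,*
$$R_r(\Theta_k,\epsilon)\asymp\min\{n,1/\epsilon\}+n\,\Psi_{m,q}\!\left(\epsilon^{-1}(mn)^{-m/2}\right).$$

*Proof (Sketch).* For the upper bound, we expand a band-limited noise density to order $m$. The polynomial part cannot depend on the secret, and heavy tails turn the remainder into a relative error. The lower bound combines the lemmas of Section 3. ∎

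The first term is the cost of DP, and the second is the cost of limited independence. For fixed $\epsilon$ and $r=2$, the rate is as follows.

| Regime | Minimax root mean squared error |
|---|---|
| $d+2<m$ | $\sqrt{n/k}$ |
| $d+2=m$ | $\sqrt n\,(\log n)^{1/m}$ |
| $d+2>m$ | $n^{1-m/(2d+4)}$ |

For fixed $k$, error of order $\sqrt n$ is therefore possible for at most $m-3$ counts.

**Theorem 5 (Exact constant).** *Fix $d$, and let $j_*$ be the first positive zero of the Bessel function of order $d/2-1$. If $\epsilon\to0$, $\log(1/\epsilon)=o(k)$ and $k=o(n\epsilon^2)$, then*
$$R_2(\Theta_k,\epsilon)^2=\left(\frac{j_*^2}{2}+o(1)\right)\frac nk .$$
*For $d=1$ the constant is $\pi^2/8$.*

*Proof (Sketch).* Frequencies of the count below $\sqrt{8k/n}$ reveal almost nothing about a secret. Higher frequencies can reveal it, so the error of a private mechanism must be asymptotically band-limited. It remains to minimize the second moment under that constraint. ∎

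The hypotheses hold, for instance, when $k=\lfloor\sqrt n\rfloor$ and $\epsilon=1/\log n$. In this regime the leading term does not depend on $\epsilon$.

### 2.3 Mechanisms that attain the optimal error

For $N\ge1$, set $\alpha=\min\{m,q+1\}$ and
$$J(N)=1+\int_1^N s^{q-1-m}\,ds,\qquad h(y)=\frac{(1+|y|)^{-q-1}+J(N)^{-1}(1+|y|)^{-\alpha}}{(1+|y|/N)^{q+1}}.\tag{1}$$
Let $\varphi$ be the density proportional to $\prod_{l=1}^d(\sin y_l/y_l)^{2a}$, where $a=\lceil q\rceil+2$.

The mechanism for Theorem 4 releases $S+\sigma\Xi$, where $\Xi$ has density proportional to $h*\varphi$. The scale $\sigma$ is a large constant times the rate in the theorem, and $N=n/\sigma$. If $\sigma>n$, it releases a constant instead. For Theorem 5, we replace $\varphi$ by a nearly extremal kernel and shrink the heavy-tailed component.

## 3 Limits on all private mechanisms

Fix an $(\epsilon,\Theta_k)$-private mechanism, and put $K=m+1$ and $n'=n-1$. Set the first record of each county to 1, and encode the others as signs $u\in\{\pm1\}^{d\times n'}$. Let $W_l=\frac12\sum_i u_{li}=S_l-(n+1)/2$, and shift $Y$ so that it estimates $W$.

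Write $f_B(u)=\mathbb P(Y\in B\mid u)$, and let $\bar f_B(w)$ be its average over $\{W=w\}$. In this section and its proofs, unsubscripted $\mathbb P$ and $\mathbb E$ refer to the uniform law $U$ of $u$. A law is *$K$-wise uniform* if any $K$ or fewer signs are jointly uniform.

**Lemma 6 (Multiplicative fooling).** *For all $K$-wise uniform laws $\mu,\mu'$ and all $B$, we have $\mathbb E_\mu f_B\le e^{2\epsilon}\,\mathbb E_{\mu'}f_B$.*

**Lemma 7 (Output probabilities are nearly polynomials).** *Let $\Gamma(w)=C^m(1+|w|^2/(mn))^{m/2}$. For every $B$ there is a polynomial $p$ of total degree at most $m+1$ such that, on the range of $W$,*
$$|\bar f_B(w)-p(w)|\le\epsilon\,\Gamma(w)\,\mathbb P(Y\in B),\qquad \bar f_B(w)\le\Gamma(w)\,\mathbb P(Y\in B).$$

**Lemma 8 (The error is nearly band-limited).** *Let $\xi\in(-\pi,\pi)^d$ and $t_l=\tan(\xi_l/2)$. Suppose $|t|=\kappa\sqrt{2K/n'}$ with $\kappa\ge1$. Then*
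$$\left|\mathbb E\,e^{i\langle\xi,W-Y\rangle}\right|\le\tanh\epsilon+2\eta,\qquad \eta=\exp\!\left(-K\gamma(\kappa)+K^2\kappa^4/n'\right),$$
*where $\gamma(\kappa)=\kappa\sqrt{\kappa^2-1}-\operatorname{arccosh}\kappa$ is positive for $\kappa>1$.*

The dependence of the minimax rate on $d$ has a further consequence.

**Corollary 9 (Failure of composition).** *Fix $k\ge5$, $d\ge m-2$ and $\epsilon_0\in(0,1]$. For large $n$, there are $d$ mechanisms with independent noise, each using only its own county and each $(\epsilon_0,\Theta_k)$-private, whose joint release is not $(1,\Theta_k)$-private.*

So the sequential and parallel composition lemmas of SRS need further hypotheses. For $k=5$, two releases suffice to show this.

## 4 Example: pairwise public information

Let $d=1$. Section 4.4 of SRS considers the class $\Theta_{(z_0,z_1)}$ of laws satisfying
$$\mathbb P(X_i=1\mid X_j=1)\le z_1,\qquad \mathbb P(X_i=1\mid X_j=0)\ge z_0\qquad(i\ne j).$$

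**Theorem 10 (Pairwise bounds).** *Fix $b\in(0,1/2]$. Let $b\le z_0\le z_1\le1-b$ and $\rho=z_1-z_0+1/n$. For $n\ge n_0(b,r)$, with constants depending on $b$ and $r$,*
$$\Delta_z\asymp n,\qquad R_r(\Theta_{(z_0,z_1)},\epsilon)\asymp n\,\Psi_{2,1+r}(\rho/\epsilon).$$

Over the whole class, then, $\Delta_z$ is linear in $n$ even when $z_0=z_1$. In that case the optimal root mean squared error has order $\min\{n,n^{2/3}\epsilon^{-1/3}\}$.

## 5 Discussion

The $\infty$-Wasserstein distance is set by databases of arbitrarily small probability. Limited independence permits such databases but bounds their probability polynomially, and polynomial tails can hide them. The number of matched moments determines both the resolution of a release and how many counts it can contain.

Our results have limits. They concern binary records and pure privacy, and we do not track how the constants depend on $d$. We also do not find the exact constant when $\epsilon$ is fixed, since Lemma 8 then gives only approximate band-limitation.

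## Appendix A. Proofs

### A.1 Proof of Proposition 3

(a) Expand the mass function of $n-1$ independent Bernoulli($\vartheta$) bits in powers of $\vartheta$, and discard all terms of degree above $k$. The result $\mu$ vanishes on strings of weight above $k$. For small $\vartheta$, it is positive on all other strings. Every moment $\mathbb E\prod_{i\in T}x_i=\vartheta^{|T|}$ with $|T|\le k$ survives the truncation, including $T=\emptyset$. So $\mu$ is a $k$-wise independent law with marginals $\vartheta$.

Let $X_1$ be a fair bit. Give the other records law $\mu$ if $X_1=0$, and the product law if $X_1=1$. This prior lies in $\Theta_k$. The count is at most $k$ in the first case, and equals $n$ with positive probability in the second. Both sensitivities are therefore at least $n-k$.

If $k\le n/2$, any two databases are joined by two steps of length at most $\Delta_z$. Each step changes the output density by a factor of at most $e^\epsilon$. Comparing the all-zero and all-one databases gives error at least $cn$.

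(b) DP forces $\tau\ge1$. Let $B$ be the event that the unshifted output is at least $n$. It has probability $1/2$ at the all-one database, while under $U$,
$$\mathbb P(Y\in B)=\tfrac12\left((1+e^{-1/\tau})/2\right)^{n-1}\le\tfrac12e^{-cn/\tau}.$$
The second bound of Lemma 7 gives $cn/\tau\le\log\Gamma(n'/2)\le Ck\log(en/k)$. ∎

### A.2 Proof of Lemma 6

Let the first record $X_1$ of county 1 be Bernoulli($\vartheta$), and keep the first records of the other counties at 1. Give $u$ the law $\mu$ if $X_1=1$, and the law $(U-\vartheta\mu)/(1-\vartheta)$ if $X_1=0$. The latter is a probability law for small $\vartheta$.

Unconditionally, $u$ is uniform. Both conditional laws are $K$-wise uniform, and $K\ge k-1$. Hence the prior lies in $\Theta_k$.

Letting $\vartheta\to0$ shows that $\mathbb E_\mu f_B$ is within a factor $e^\epsilon$ of the probability of $B$ when $X_1=0$ and $u\sim U$. That probability does not depend on $\mu$. ∎

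### A.3 Proof of Lemma 7

We use two published bounds.

- A polynomial $D$ of degree at most $m$ on the cube satisfies $\|D\|_2\le e^m\|D\|_1$ (O'Donnell, 2014, Theorem 9.22).
- If $n'$ signs are uniform subject to having sum $2w$, the product of any $j$ of them has mean at most $(j/n'+4w^2/n'^2)^{j/2}$ in absolute value (Derksen et al., 2024a, Corollary 16).

Let $D\ge0$ be a polynomial in $u$ of degree at most $m+1$. Since $m$ is even, $D_e(u)=D(u)+D(-u)$ has degree at most $m$. Also $D\le D_e$ and $\|D_e\|_1=2\mathbb ED$. Write $u^T$ for the product of the signs in $T$. Cauchy–Schwarz on the Fourier expansion gives
$$\mathbb E[D\mid W=w]\le\|D_e\|_2\Big(\sum_{|T|\le m}\mathbb E[u^T\mid W=w]^2\Big)^{1/2}.$$
At most $\prod_l n'^{j_l}/j_l!$ sets $T$ have $j_l$ elements in county $l$ for each $l$. The sum is therefore at most
$$\sum_{j\le m}\frac{d^j(m+4|w|^2/n')^j}{j!}\le e^{dm}\left(1+\frac{4|w|^2}{mn'}\right)^m.$$
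It follows that
$$\mathbb E[D\mid W=w]\le C^m(1+|w|^2/(mn))^{m/2}\,\mathbb ED.\tag{2}$$

Linear programming duality gives polynomials $P_-\le f_B\le P_+$ of degree at most $K$. Their means are the minimum and maximum of $\mathbb E_\mu f_B$ over $K$-wise uniform $\mu$. By Lemma 6,
$$\mathbb E(P_+-P_-)\le(e^{2\epsilon}-1)\mathbb Ef_B\le7\epsilon\,\mathbb Ef_B,\qquad \mathbb EP_+\le e^2\,\mathbb Ef_B.$$
The symmetrization $p(w)=\mathbb E[P_-\mid W=w]$ is a polynomial of total degree at most $K$. Apply (2) to $P_+-P_-$ and to $P_+$. ∎

### A.4 Proof of Lemma 8

We first show that every polynomial $P$ of degree at most $K$ satisfies
$$|\mathbb E[Pe^{i\langle\xi,W\rangle}]|\le\eta\,\mathbb E|P|.\tag{3}$$
Evaluating each monomial gives $\mathbb E[Pe^{i\langle\xi,W\rangle}]=Q(t)\prod_l(1+t_l^2)^{-n'/2}$, where $Q$ has degree at most $K$. Restrict $Q$ to the line through $t$ by setting $Q_0(\zeta)=Q(\zeta t/\kappa)$. The left side of the identity is bounded by $\mathbb E|P|$ at every frequency. Hence $|Q_0(\zeta)|\le e^{K\zeta^2}\mathbb E|P|$ for real $\zeta$.

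With the branch $\sqrt{\zeta^2-1}\sim\zeta$ at infinity, the function
$$Q_0(\zeta)\,\big(\zeta+\sqrt{\zeta^2-1}\big)^{-K}\exp\!\big(-K(\zeta^2-\zeta\sqrt{\zeta^2-1})\big)$$
is analytic off $[-1,1]$ and bounded at infinity. Its boundary values have modulus $|Q_0(\zeta)|e^{-K\zeta^2}\le\mathbb E|P|$. The maximum principle gives $|Q_0(\kappa)|\le e^{K\kappa^2-K\gamma(\kappa)}\mathbb E|P|$. Moreover,
$$\prod_l(1+t_l^2)^{-n'/2}\le e^{-n'|t|^2/2+n'|t|^4/4}=e^{-K\kappa^2+K^2\kappa^4/n'}.$$
This proves (3). Positivity of $\gamma$ follows from $\gamma(1)=0$ and $\gamma'(\kappa)=2\sqrt{\kappa^2-1}$.

Fix a phase $\omega$. By (3) and Hahn–Banach, there is a real function $\psi$ with $|\psi|\le\eta$ such that
$$\chi=\frac{\cos(\langle\xi,W\rangle+\omega)-\psi}{1+\eta}$$
is orthogonal to all polynomials of degree at most $K$. Since $|\chi|\le1$, both $(1+\chi)U$ and $(1-\chi)U$ are $K$-wise uniform laws. Lemma 6 gives $\mathbb E[f_B\chi]\le\tanh(\epsilon)\,\mathbb Ef_B$. Optimizing over $\omega$,
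$$|\mathbb E[\mathbf 1_B(Y)e^{i\langle\xi,W\rangle}]|\le(\tanh\epsilon+2\eta)\,\mathbb P(Y\in B).$$
As $B$ is arbitrary, $|\mathbb E[e^{i\langle\xi,W\rangle}\mid Y]|\le\tanh\epsilon+2\eta$ almost surely. Multiply by $e^{-i\langle\xi,Y\rangle}$ and average. ∎

### A.5 Proof of Theorem 4: lower bound

Write $\lambda=\epsilon^{-1}(mn)^{-m/2}$ and $\Psi=\Psi_{m,q}(\lambda)$. For $N\ge1$, the function $J(N)$ has order $1$, $\log(eN)$ or $N^{q-m}$ according as $m>q$, $m=q$ or $m<q$. Substitution gives two facts, valid for any $\lambda>0$:
$$A\ge1,\quad\lambda<1,\quad 1\le N\le1/(A\Psi)\quad\Longrightarrow\quad\lambda N^mJ(N)\le CA^{-m},\tag{4}$$
$$m\le q,\quad N\ge1,\quad\lambda N^mJ(N)\le C\quad\Longrightarrow\quad 1/N\ge c\Psi.\tag{5}$$

Let $R$ be the error of a private mechanism. Let $w_0$ be the point in the range of $W$ whose coordinates are all $0$ or all $1/2$.

*Step 1: $R\ge c\min\{n,1/\epsilon\}$.* Take two databases whose first counts differ by $t=\min\{n,\lfloor1/\epsilon\rfloor\}$ and which differ in only $t$ records. By DP, their output laws agree within a factor $e$. On one of them, the output is at least $t/2$ from the truth with probability at least $1/(1+e)$. In particular $R\ge c$, so we may assume from now on that $n$ is large.

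*Step 2: $R\ge c\sqrt{n/m}$.* If $K>n'/120$, Step 1 suffices. Otherwise apply Lemma 8 with $\kappa=2$. Since $\gamma(2)>2.14$ and $K\ge3$, we have $\eta\le e^{-6}$, and the bound in the lemma is below $0.8$. Therefore $0.2\le|\xi|\,\mathbb E|W-Y|\le4\sqrt{2K/n'}\,R$.

*Step 3: $R\ge c\min\{n,\sqrt{n/m}\,\epsilon^{-1/m}\}$.* Let $A\ge e$ be a large constant. By Steps 1 and 2, we may assume $1/\epsilon<n$ and $\epsilon^{-1/m}>A$. Then $m\le\log n$. Put $t=\lfloor\sqrt{mn}\,\epsilon^{-1/m}/A\rfloor$. For large $A$ and $n$, we have $K^2\le t\le n/4$.

Let $B=\{y:|y-w_0|\le4R\}$, and let $e_1$ be the first coordinate vector. Restrict the polynomial of Lemma 7 to a line by setting $p_0(s)=p(w_0+se_1)$. For integers $|s|\le t$,
$$|\bar f_B(w_0+se_1)-p_0(s)|\le(C/A)^m\le0.1.$$
The Markov brothers' inequality bounds $|p_0'|$ on $[-t,t]$ by $K^2\|p_0\|_\infty/t\le\|p_0\|_\infty$. Thus $\|p_0\|_\infty\le1.1+\|p_0\|_\infty/2$, which gives $\|p_0\|_\infty\le2.2$. Bernstein's inequality then gives $|p_0'|\le3K/t$ on $[-t/2,t/2]$.

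Let $s_0=\lfloor8R\rfloor+1$. If $s_0\le t/2$, accuracy gives $\bar f_B(w_0)\ge3/4$ and $\bar f_B(w_0+s_0e_1)\le1/4$. So $p_0(0)-p_0(s_0)\ge0.3$, and $s_0\ge t/(10K)$. The last bound also holds if $s_0>t/2$. Hence $R\ge ct/m$, as claimed. This settles the case $m>q$.

*Step 4: $m\le q$.* Now $m$ is bounded, and Step 2 gives $R\ge c\sqrt n$. Put $\sigma=\lceil AR\rceil$ for a large constant $A$, and $N=n/\sigma$. We may assume $N\ge4(m+2)$, since otherwise $R\ge cn$.

Consider the vectors $v\in\sigma\mathbb Z^d$ with $0<|v|\le n/(4(m+2))$. The open balls $B_v$ with center $w_0+v$ and radius $\sigma/2$ are disjoint. Accuracy gives $\bar f_{B_v}(w_0+v)\ge1-2/A$, and $\bar f_{B_v}(w_0+jv)\le2/A$ for $j\in\{0,2,3,\dots,m+2\}$. Therefore
$$\left|\sum_{j=0}^{m+2}(-1)^j\binom{m+2}{j}\bar f_{B_v}(w_0+jv)\right|\ge1.$$
This finite difference annihilates polynomials of degree $m+1$. Since $|v|\ge c\sqrt n$, Lemma 7 yields
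$$\mathbb P(Y\in B_v)\ge c\,\epsilon^{-1}(\sqrt n/|v|)^m.$$
On the other hand, $\mathbb E|Y-w_0|^r\le C(R+\sqrt n)^r\le C\sigma^r$. Summing over the balls,
$$C\sigma^r\ge\epsilon^{-1}n^{m/2}\sum_v|v|^{r-m}\ge c\,\sigma^r\lambda N^mJ(N).$$
By (5), $\sigma\ge cn\Psi$, and so $R\ge cn\Psi$. ∎

### A.6 Proof of Theorem 4: upper bound

Let $\sigma=A(1/\epsilon+n\Psi)$ for a large constant $A$. If $\sigma>n$, a constant output has the required error. Otherwise $N=n/\sigma\ge1$ and $\lambda<1$. Also $\sigma\ge\sqrt{n/m}$, because $\Psi\ge\lambda^{1/m}$. Write $J=J(N)$ and $g=h*\varphi$.

*The noise.* From (1), $\int h\ge c$ and $\int(1+|y|)^rh\le C$. So the error is at most $C\sigma$. The inequality $1+|y|\le(1+|y-w|)(1+|w|)$ gives
$$(1+|w|)^{-2q-2}\le h(y-w)/h(y)\le(1+|w|)^{2q+2},\tag{6}$$
$$h(y-w)/h(y)\le2J(1+|w|)^\alpha(1+|w|/N)^{q+1}.\tag{7}$$
The function $g$ inherits (6).

The representation $\sin s/s=\frac12\int_{-1}^1e^{ist}dt$ and one integration by parts bound every derivative of $\sin s/s$ by $3/(1+|s|)$. For a unit vector $\mathbf e$, Leibniz's rule then gives
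$$|\partial_{\mathbf e}^j\varphi(y)|\le C(2a\sqrt d)^j\prod_l(1+|y_l|)^{-2a}.$$
Together with (6), this shows $g\asymp h$ and $|\partial_{\mathbf e}^jg|\le C^{j+1}h$ for all $j\ge0$.

Let $\Pi_y(w)$ be the Taylor polynomial of degree $m-1$ of $w\mapsto g(y-w)$ at zero. We claim that
$$|g(y-w)-\Pi_y(w)|\le C^mJ\,\frac{|w|^m}{m!}\,h(y)\qquad\text{for }|w|\le\sqrt d\,N.\tag{8}$$
For $|w|\le m$, use the Lagrange remainder and (6), absorbing $(1+m)^{2q+2}$ into $C^m$. For $|w|>m$, bound the two terms separately. The sequence $|w|^j/j!$ increases for $j\le m$, which handles $\Pi_y$. To handle $g(y-w)$, use (7) and
$$(1+|w|)^\alpha\le(1+m)^{q+1}(|w|/m)^m\le(1+m)^{q+1}|w|^m/m!.$$

*Privacy.* Fix a prior in $\Theta_k$ and a record $i$. Let $V$ be the centered count vector of the other records. Write $\mathbb E_j$ for expectation given $X_i=j$.

Under either condition, the other records are $(k-1)$-wise independent with unchanged marginals. Hence $V$ has the same moments up to order $m$ as under the product law with those marginals. Under that product law, Hoeffding's lemma gives
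$$\mathbb E\,e^{s\langle\mathbf e,V\rangle}\le e^{ns^2/8}\qquad\text{for every unit vector }\mathbf e.\tag{9}$$
So $\mathbb E_j|V|^m\le(Cmn)^{m/2}$ and $\mathbb E_j|V|\le\sqrt{dn}$.

Put $G_j(y)=\mathbb E_j\,g(y-V/\sigma)$. The expectation of $\Pi_y(V/\sigma)$ does not depend on $j$, and $|V|/\sigma\le\sqrt d\,N$. By (8) and (4),
$$|G_1(y)-G_0(y)|\le C^mJN^m(mn)^{-m/2}h(y)\le(C/A)^m\epsilon\,h(y).$$
By (6) and Jensen's inequality,
$$G_j(y)\ge c(1+\sqrt{dm})^{-2q-2}h(y)\ge C^{-m}h(y).$$
For large $A$, the functions $G_0$ and $G_1$ therefore agree within a factor $e^{\epsilon/2}$.

Finally, record $i$ itself shifts the argument of $G_1$ by a vector of length $1/\sigma$. By (6), this costs a factor of at most $(1+1/\sigma)^{2q+2}\le e^{\epsilon/2}$. ∎

### A.7 Proof of Theorem 5

The hypotheses imply $k\to\infty$ and $k=o(n)$.

*Lower bound.* We use the following theorem of Ehm et al. (2004). A probability density on $\mathbb R^d$ whose characteristic function vanishes outside the unit ball has second moment at least $4j_*^2$.

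Put $\Lambda=\sqrt{8K/n'}$, and take private mechanisms with $R^2=O(n/k)$. For uniform $u$, the vectors $\Lambda(W-Y)$ have bounded second moments. Pass to a subsequence along which $\Lambda^2R^2$ tends to its lower limit and these vectors converge in law.

Fix $\zeta\in\mathbb R^d$ with $|\zeta|>1$, and apply Lemma 8 to $\xi=\Lambda\zeta$. Then $\kappa\to|\zeta|$, so $\eta\to0$. Since $\epsilon\to0$, the limiting characteristic function vanishes at $\zeta$. The limit law thus has a density, and the cited theorem applies. Lower semicontinuity of the second moment gives $\liminf\Lambda^2R^2\ge4j_*^2$, which is the required bound.

*Upper bound.* Fix $\delta\in(0,1/2)$. Constants may now depend on $\delta$.

**Claim.** *Let $G$ and $G^*$ be real random variables with the same first $m$ moments, and suppose $\mathbb Ee^{sG^*}\le e^{s^2/2}$ for all real $s$. Then*
$$|\mathbb Ee^{i\omega G}-\mathbb Ee^{i\omega G^*}|\le Ce^{-cm}\qquad\text{for }|\omega|\le(1-\delta)\sqrt{2m}.$$

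*Proof.* Put $\beta=1-\delta/2$, and multiply both variables by $\beta$. It then suffices to treat $|\omega|\le\beta\sqrt{2m}$. After this scaling, $\mathbb Ee^{(1/2+s)G^{*2}}\le C$ for some $s=s(\delta)>0$.

Let $\tau=\omega/2$. Truncate the Hermite expansion of $e^{i\tau x}$ to
$$H(x)=e^{-\tau^2/2}\sum_{j\le\beta m/2}(i\tau)^j\,\mathrm{He}_j(x)/j!.$$
Cramér's inequality states that $|\mathrm{He}_j(x)|\le1.09\sqrt{j!}\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). Every omitted index has $\tau^2\le\beta j$, so the Poisson mass $e^{-\tau^2}\tau^{2j}/j!$ is at most $e^{-cj}$. Hence, for some $c_1>0$,
$$|e^{i\tau x}-H(x)|\le Ce^{-c_1m}e^{x^2/4}.$$

Let $\ell=\lfloor c_2m\rfloor$ for a small constant $c_2\le\delta/4$. Separating the cases $x^2\le2c_1m$ and $x^2>2c_1m$ gives
$$|e^{i\tau x}-H(x)|^2\le Ce^{-c_1m}+2(1+|H(x)|^2)\left(\frac{x^2}{2c_1m}\right)^{\ell}.$$
The right side is a polynomial of degree at most $m$, so it has the same expectation under $G$ and $G^*$. Under $G^*$, use $1+|H(x)|^2\le Ce^{x^2/2}$ and $x^{2\ell}\le\ell!\,s^{-\ell}e^{sx^2}$. The expectation is then at most
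$$Ce^{-c_1m}+C\big(c_2/(2sc_1)\big)^\ell\le Ce^{-cm}$$
for small $c_2$.

Thus $H$ approximates $e^{i\tau x}$ in $L^2$ under both laws. So $H^2$ approximates $e^{i\omega x}$ in $L^1$ under both, with error $Ce^{-cm}$. Since $H^2$ has degree at most $m$, its two expectations agree. ∎

The first Dirichlet eigenvalue of the ball of radius $(1-\delta)/2$ is $4j_*^2/(1-\delta)^2$. Choose a real smooth function $\psi$, compactly supported in that ball, with $\|\psi\|_2=1$ and $\|\nabla\psi\|_2^2\le4j_*^2/(1-\delta)^2+\delta$. Then $\varphi_0=(2\pi)^{-d}|\hat\psi|^2$ is an even Schwartz density with second moment $\|\nabla\psi\|_2^2$. Its characteristic function vanishes for $|\zeta|\ge1-\delta$.

Let $h_0(y)\propto(1+|y|/\delta)^{-d-3}$ be a density, and now put $\Lambda=\sqrt{8m/n}$. Release $S+\Xi/\Lambda$, where $\Xi$ has density $\varphi_0*h_0$.

Fix a prior and a record $i$, and define $V$ as in A.6. Let $p_j$ be the convolution of $\varphi_0$ with the law of $\Lambda V$ given $X_i=j$. By (9), the Claim applies to $2\langle\mathbf e,V\rangle/\sqrt n$ in every direction $\mathbf e$. The frequency $\zeta$ for $\Lambda V$ corresponds to $\omega=|\zeta|\sqrt{2m}$. Fourier inversion therefore gives $\|p_1-p_0\|_\infty\le Ce^{-cm}$.

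For large $m$, both $p_j$ have absolute moments of order $d+4$ at most $Cm^{(d+4)/2}$. For any $T\ge1$,
$$\int(1+|y|)^{d+3}|p_1-p_0|\le CT^{2d+3}e^{-cm}+Cm^{(d+4)/2}/T.$$
Taking $T=e^{cm/(2d+4)}$ makes this at most $Ce^{-c'm}$.

The ratio $h_0(y-w)/h_0(y)$ lies between $(1+|w|/\delta)^{-d-3}$ and its reciprocal. Consequently,
$$|h_0*(p_1-p_0)|\le Ce^{-c'm}h_0,\qquad h_0*p_j\ge c\,m^{-(d+3)/2}h_0.$$
Since $\log(1/\epsilon)=o(m)$, the densities $h_0*p_0$ and $h_0*p_1$ eventually agree within a factor $e^{\epsilon/2}$, uniformly over priors and records. Record $i$ itself contributes a factor of at most $(1+\Lambda/\delta)^{d+3}$. This is eventually below $e^{\epsilon/2}$, because $\Lambda=o(\epsilon)$.

The mechanism is therefore private. Its mean squared error is at most $(4j_*^2+O_d(\delta))\,n/(8m)$. Let $\delta\to0$. ∎

### A.8 Proof of Corollary 9

Apply the one-count mechanism of Theorem 4 to each county, with $r=2$ and budget $\epsilon_0$. The privacy proof in A.6 also covers a record $i$ in another county, since it uses only the conditional moments of $V$. As $m\ge4$, the joint release has error $O(\sqrt n)$. But $d+2\ge m$, so Theorem 4 gives $R_2(\Theta_k,1)/\sqrt n\to\infty$. ∎

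## Appendix B. Complete Example Derivation

We prove Theorem 10. Put $z=(z_0+z_1)/2$, $m=2$, $q=1+r$, $\lambda=\rho/\epsilon$ and $\Psi=\Psi_{2,q}(\lambda)$. Constants depend on $b$ and $r$.

*Upper bound.* Let $\pi_i=\mathbb P(X_i=1)$. For distinct $i,j,l$, the constraints give $\pi_i\ge b(1-\pi_j)$, $\pi_i\ge b(1-\pi_l)$ and $1-\pi_l\ge b\pi_j$. Hence $\pi_i\ge b^2/2$. By symmetry, $1-\pi_i\ge b^2/2$.

Let $F=S/n$. Summing the constraints over pairs gives
$$\mathbb E[F(F-z)]\le z_1-z+1/n,\qquad\mathbb E[(1-F)(z-F)]\le z-z_0+1/n.$$
Since $(F-z)^2=(1-z)F(F-z)+z(1-F)(z-F)$, we obtain $\mathbb E(F-z)^2\le\rho$. Conditioning on either value of any record increases this bound by at most a factor $2/b^2$.

Let $\sigma=An\Psi$ for a large constant $A$, and release a constant if $\sigma>n$. Otherwise put $N=n/\sigma$, and let $T$ be a nearest integer to $(S-nz)/\sigma$. Release $nz+\sigma(T+\Xi)$, where $\Xi$ has density proportional to $h$ in (1). The error is at most $C\sigma$.

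We have $|T|\le2N|F-z|$, so $\mathbb E[T^2\mid X_i=j]\le C\rho N^2$. Because $T$ is an integer, (7) gives $|h(y-T)-h(y)|\le CJ(N)T^2h(y)$. By (4), both conditional densities of $T+\Xi$ lie between $1-\epsilon/3$ and $1+\epsilon/3$ times the density of $\Xi$. This proves privacy.

*Lower bound.* Let $X_1$ be Bernoulli($z$). Given either value of $X_1$, let the other $n'$ records be exchangeable, with a count of mean $n'z$ and variance at most $\nu$. Then $X_1$ is independent of each single other record. Any two other records have covariance at most $(\nu-n'z(1-z))/(n'(n'-1))$. The prior lies in $\Theta_{(z_0,z_1)}$ if this is at most $b(z_1-z_0)/2$, which holds whenever $\nu\le c\rho n^2$.

Let $\mu_0$ be the count law with mean $n'z$ supported on $\{\lfloor n'z\rfloor,\lceil n'z\rceil\}$. For an integer $0<v\le bn'/2$, put $\delta_v=\min\{1,c_0\rho n^2/v^2\}$ with $c_0$ small. Obtain $\mu_v$ from $\mu_0$ by shifting by $+v$ and by $-v$, each with probability $\delta_v/2$. For large $n$, both $\mu_0$ and $\mu_v$ meet the variance condition.

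Use $\mu_0$ given $X_1=0$, and $\mu_v$ given $X_1=1$. The largest admissible $v$ shows $\Delta_z\ge cn$, and trivially $\Delta_z\le n$.

Let $P_0$ and $P_v$ be the output laws when $X_1=1$ and the remaining count has law $\mu_0$ or $\mu_v$. Each is within a factor $e^\epsilon$ of the output law for $X_1=0$ and $\mu_0$. Hence $P_v\le e^{2\epsilon}P_0$.

Let $R$ be the error of the mechanism, and put $\sigma=\lceil60(R+2)\rceil$ and $N=n/\sigma$. We may assume $\sigma\le bn'/2$, since otherwise $R\ge cn$. For each admissible multiple $v$ of $\sigma$, let $B_v$ be the open interval of radius $\sigma/2$ about $n'z+v$. Accuracy gives $P_0(B_v)\le1/30$, while the shift by $+v$ puts the output in $B_v$ with probability at least $29/30$. Therefore
$$7\epsilon\,P_0(B_v)\ge P_v(B_v)-P_0(B_v)\ge\delta_v/3.$$
This forces $\delta_v<1$, and hence $P_0(B_v)\ge c\lambda(n/v)^2$. Summing over the disjoint intervals,
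$$\sigma^r\ge\mathbb E_{P_0}|Y-n'z|^r\ge c\lambda n^2\sum_vv^{r-2}\ge c\,\sigma^r\lambda N^2J(N).$$
By (5), $\sigma\ge cn\Psi$. Since $n\Psi\ge\sqrt n$, we conclude that $R\ge cn\Psi$ for large $n$. ∎

## References

M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 2009.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

R. Boppana, J. Håstad, C. H. Lee, and E. Viola. Bounded independence versus symmetric tests. *ACM Transactions on Computation Theory*, 2019.

H. Derksen, P. Ivanov, C. H. Lee, and E. Viola. Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143, 2024a.

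H. Derksen, P. Ivanov, C. H. Lee, and E. Viola. Pseudorandomness, symmetry, smoothing: II. arXiv:2407.12110, 2024b.

I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

N. Ding. Kantorovich mechanism for Pufferfish privacy. arXiv:2201.07388, 2022.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

W. Ehm, T. Gneiting, and D. Richards. Convolution roots of radial positive definite functions with compact support. *Transactions of the AMS*, 2004.

W. Górecki, R. Demkowicz-Dobrzański, H. Wiseman, and D. Berry. π-corrected Heisenberg limit. *Physical Review Letters*, 2020.

D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 2014.

H. Mhaskar and E. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1985.

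K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration. *ICML*, 2024.

J. Seeman, M. Reimherr, and A. Slavković. Formal privacy for partially private data. arXiv:2204.01102, 2022.

S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.

W. Yang et al. Noise reduction for Pufferfish privacy: A practical noise calibration method. arXiv:2601.06385, 2026.
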